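# A Polylogarithmic Approximation for Joint Stocking, Replenishment and Multi-Item Order Fulfillment under Poisson Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an online retailer that decides where to stock each item, when to replenish it, and how to split each multi-item order among its facilities. Orders arrive as Poisson processes with known rates and must be served at once, from stock or from a backup source. Holding costs and lead times may differ across items and facilities. Every package has a fixed cost, while replenishment has no setup cost. We bound the optimal long-run average cost from below by a linear program whose cut inequalities trade safety stock against routing flexibility. We then construct, in expected polynomial time, a policy within a factor $O(\log^8(n\kappa))$ of the best non-anticipating policy. Here $n$ counts items, facilities and order types, and $\kappa$ is a ratio of largest to smallest cost. The guarantee has no additive term and needs no scaling of demand, so it also covers items whose optimal average stock at a facility is far below one unit. Approximating the optimal cost within a factor $o(\log n)$ is NP-hard.

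## 1 Introduction

An online retailer (etailer) can ship an order in one package only if one facility has all of its items. Whether this happens depends on replenishment decisions made long before. Those decisions depend in turn on how orders will be routed, since demand that can be redirected needs less safety stock.

Jasin and Sinha (2014) treated the routing half of this problem. They took inventories as given, solved a linear program (LP), and rounded its solution with an *artificial dependency* among the items of an order. Their guarantee holds as demand and inventory grow in proportion. They left the joint optimization of replenishment and fulfillment open. Their scaling cannot settle that problem, because safety stock vanishes on the scale of total demand.

A small example shows one difficulty. There is one item, and customers arrive at rate 1. Table 1 gives the data, where $M$ is a large integer.

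| Source | Holding cost | Lead time | Shipping cost |
|---|---|---|---|
| Facility 1 | $1$ | $M^2$ | $0$ |
| Facility 2 | $M$ | $0$ | $0$ |
| Backup | none | none | $M^2$ |

Table 1: A slow facility with cheap storage and a fast facility with expensive storage.

Should facility 2 carry the item? Keeping one unit there costs $M$ per unit time. Never using it costs at least $M/4$, by Lemma 1 below.

A third option is much better. Let $\delta=M^{-1/2}$, and send units to facility 1 in a Poisson stream of rate $1-\delta$. Whenever the network runs out, put one unit in facility 2 and give it to the next customer. Total stock minus one is then an M/M/1 queue. Total stock has mean $1/\delta$, and the stock at facility 2 has mean $\delta$. The cost is at most $2\sqrt M$.

A good policy may therefore have to stock a facility for only a small fraction of the time. With multi-item orders, these brief spells should also coincide across items, or orders will be split. This leads to our question: can stocking, replenishment and fulfillment be optimized together, on an arbitrary network, with a guarantee that holds at every demand volume?

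### 1.1 This paper and our contributions

We answer the question up to a polylogarithmic factor, for stationary Poisson demand, deterministic lead times, linear holding costs and no replenishment setup costs.

We first add stock variables and *cut inequalities* to the approximate LP of Jasin and Sinha. Take a set of order types and a set of facilities that cannot be resupplied within time $\tau$. The stock at those facilities, plus the flow that crosses the boundary in time $\tau$, must cover a constant fraction of the standard deviation of demand over that time.

We then prove an approximate converse (Theorem 1). Every solution of the LP can be turned into a policy whose mean stock, *at each item–facility pair separately*, is at most $O(\log^8(n\kappa))$ times the LP's. This holds even when the LP's stock is far below one unit. The policy places permanent stock at a few sampled facilities and sends short-lived units through the others. It creates artificial dependency three times: in where items are stocked, in when short-lived units arrive, and in how orders are shipped.

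The LP has exponentially many constraints, but the policy relies on only polynomially many. This yields our main result (Theorem 2), an $O(\log^8(n\kappa))$-approximation that is computable in expected polynomial time. Our constants are large, and we make no claim about practical performance.

Section 2 gives the model and Section 3 the LP. Section 4 describes the policy, and Section 5 analyzes it. Section 6 gives lower bounds.

### 1.2 Literature Review

The study of etail fulfillment with given inventories goes back to Xu et al. (2009) and Acimovic and Graves (2015). Ma (2023) improved the rounding factor of Jasin and Sinha for $q$-item orders from about $q/4$ to $1+\ln q$. Amil et al. (2025) give non-asymptotic bounds, and Chen et al. (2026) study two-layer networks. None of these papers optimizes replenishment.

Acimovic and Graves (2017) show how replenishment interacts with spillover between facilities. Ling et al. (2026) bound the loss of online fulfillment under base-stock and constant-order replenishment. Levi et al. (2008) give a 2-approximation for one location with lost sales. Two results are closest to ours in scope. DeValve and Myles (2025) obtain a constant factor for networks under a condition on costs, and Reiman et al. (2023) prove asymptotic optimality for assemble-to-order systems with unequal lead times. Both let unmet demand wait in a backlog. For our model, where it cannot wait, we know of no published guarantee comparable to Theorem 2.

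Several of our tools are borrowed. We use Ma's rounding scheme and the oblivious routing theorem of Räcke (2008) as black boxes. Bansal and Feldheim (2022) used Räcke's decompositions to bias a choice between two bins, and our routing feedback builds on that idea. Set-by-set conditions on flexibility go back to Jordan and Graves (1995). Shared random thresholds appear in Kleinberg and Tardos (2002), and union bounds over sampled cuts in Karger (1999). Combining a constant supply with a reactive one follows Allon and Van Mieghem (2010). Using a failed rounding to find a violated constraint follows Carr et al. (2000).

## 2 Model Description

### 2.1 Basic Setting

Items are indexed by $i$ and facilities by $k=1,\dots,K$. Facility $0$ is a backup with unlimited stock. It represents drop-shipping or a lost sale.

An *order type* $v$ consists of a region and a nonempty set of items, with one unit requested of each. Let $V_i$ be the set of types that contain $i$. Orders arrive as independent Poisson processes with rates $\lambda_v>0$. We choose the time unit so that $\sum_v\lambda_v=1$, and write $\lambda(A)=\sum_{v\in A}\lambda_v$.

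Each item of an order must be shipped immediately, either from the backup or from a facility that had it in stock just before the order arrived. Shipping item $i$ of a type-$v$ order from $k$ costs $c_{vik}\ge0$. Each facility used for the order also costs $b_{vk}\ge0$. We assume $b_{v0}+c_{vi0}>0$.

A set of *eligible* pairs $(k,i)$ is given, and all variables of other pairs with $k\ge1$ are zero. For an eligible pair, any whole number of units may be ordered at any time. They arrive after a lead time $L_{ki}\ge0$, and each costs $h_{ki}>0$ per unit time while on hand. Stock cannot be discarded or moved between facilities. The system starts empty, and all data are rational.

### 2.2 Performance Measure

The cost of a policy is the upper limit of its expected shipping and holding cost per unit time. Let $J^*$ be the infimum over all randomized non-anticipating policies.

Let $n$ be the total number of items, facilities and order types. With $h_{0i}=0$, define
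$$c_{\max}=\max(b_{vk}+c_{vik}),\qquad c_{\min}=\min(b_{vk}+c_{vik}+h_{ki}),$$
where $i\in v$, and either $k=0$ or $(k,i)$ is eligible. Put
$$\kappa=\max\{2,\lceil c_{\max}/c_{\min}\rceil\},\qquad \mathcal L=\log_2(n\kappa).$$
Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 The Cut LP

A *plan* is a triple $(u,y,I)$. The variable $u_{vik}$ is the fraction of type-$v$ orders whose item $i$ ships from $k$. The variable $y_{vk}$ is the fraction that use $k$ at all, and $I_{ki}\ge0$ is the mean stock. For $A\subseteq V_i$, write $\bar A=V_i\setminus A$ and $d_{ki}(A)=\sum_{v\in A}\lambda_vu_{vik}$. Define
$$J_{LP}=\min\ \sum_{v,k}\lambda_v\Big[b_{vk}y_{vk}+\sum_{i\in v}c_{vik}u_{vik}\Big]+\sum_{k\ge1,\,i}h_{ki}I_{ki}$$
subject to
$$\sum_ku_{vik}=1,\qquad 0\le u_{vik}\le y_{vk}\le1,\qquad u_{vik}\le I_{ki}\quad(k\ge1),\tag{1}$$
$$\sum_{k\in F}\big[I_{ki}+\tau d_{ki}(\bar A)\big]+\sum_{k\notin F}\tau d_{ki}(A)\ \ge\ \tfrac14\big\lfloor\sqrt{\tau\lambda(A)}\big\rfloor.\tag{2}$$
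Constraint (2) is imposed for every item $i$, every $\tau>0$, every $A\subseteq V_i$, and every set $F$ of eligible facilities with $L_{ki}\ge\tau$. Its second sum includes the backup.

**Lemma 1** *Every policy of finite cost has a limit point of its expected time averages that satisfies (1) and (2). Moreover, $c_{\min}\le J_{LP}\le J^*$.*

The proof is in the appendix. For the example of Section 1, take $F=\{1\}$ and $\tau=M^2$ to obtain the bound $M/4$.

For given $i$, $\tau$ and $A$, the tightest $F$ can be chosen facility by facility. The left side of (2) then becomes
$$\Gamma_i(\tau,A)=\sum_{k=0\text{ or }L_{ki}<\tau}\tau d_{ki}(A)+\sum_{\text{other }k}\min\{\tau d_{ki}(A),\ I_{ki}+\tau d_{ki}(\bar A)\}.$$

## 4 From the LP to a Control

We use two published results.

**Correlated rounding** (Ma 2023, Theorem 1). *Given distributions $(P_{ik})_k$ for $q$ items, one can efficiently sample a joint assignment with these marginals that uses each facility $k$ with probability at most $(1+\ln q)\max_iP_{ik}$.*

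**Oblivious routing** (Räcke 2008). *Take a connected undirected graph on $N$ nodes, with positive capacities and a distinguished node $0$. Let $\mathrm{cap}(U)$ be the capacity of the edges leaving $U$. In polynomial time one can find a family $\mathcal U$ of at most $4N^3$ node sets avoiding $0$, and flows $\psi_U$, with two properties:*

- *For every vector $\xi$, the flow $\Phi\xi=\sum_{U\in\mathcal U}\xi(U)\psi_U$ has net outflow $\xi_a$ at each node $a\ne0$. Here $\xi(U)=\sum_{a\in U}\xi_a$.*
- *For every edge $e$, $\sum_U\mathrm{cap}(U)\,|\psi_U(e)|\le\rho\,\mathrm{cap}(e)$, where $\rho=O(\log N)$.*

To obtain this form from Räcke's convex combination of decomposition trees, root each tree at the leaf $0$. Each tree edge cuts off a set $U$ of leaves. It contributes to $\psi_U$ a unit flow along its path, multiplied by the weight of the tree. Carathéodory's theorem bounds the number of trees. Parallel edges share flow in proportion to capacity.

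### 4.1 Parameters and Cleaning

Fix an integer $\rho=O(\log n)$ that is valid for all $N\le2n+1$, and let $\zeta=1/(n^2\kappa)$. For an even integer $S\ge2$, set
$$T=2^S,\qquad H=240S,\qquad \mu=\frac1{4\rho S},\qquad \varepsilon=\frac{\mu}{112},\qquad \alpha=\frac{1800^2H}{\varepsilon\mu^2}.$$
Take the smallest $S$ for which
$$\sqrt T\ge200\,n\alpha/\zeta^2.\tag{3}$$
Then $S,H=O(\mathcal L)$, $\varepsilon H=O(1)$ and $\alpha=O(\mathcal L^7)$. For $s=0,\dots,S$, put $\ell_s=2^s$ and $\tau_s=\varepsilon\ell_s/\alpha$.

We *clean* a plan satisfying (1) in two steps. First replace each $I_{ki}$ by $\min\{I_{ki},\sqrt T\}$. Then, for each pair with $k\ge1$ and $d_{ki}(V_i)<\zeta$, move its flow to the backup and set $I_{ki}=0$, raising $y_{v0}$ as needed.

Cleaning adds at most $n^2\zeta c_{\max}\le c_{\min}$ to the shipping cost. The new $\Gamma_i(\tau,A)$ is at least the smaller of its old value and $\sqrt T$. So, for each $i$, $A$ and $\tau\le T$, cleaning preserves the inequality $\Gamma_i(\tau,A)\ge\frac14\lfloor\sqrt{\tau\lambda(A)}\rfloor$.

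From now on the plan is clean, and we drop the index $i$ when one item is under discussion. Call $k\ge1$ *active* if $d_k:=d_k(V_i)>0$, and let $o_k=\max_vu_{vk}$. Every active $k$ satisfies
$$\zeta\le d_k\le o_k\le\min\{1,I_k\}.\tag{4}$$
An item with no active facility always ships from the backup.

### 4.2 Choosing Home Facilities

Draw independent uniform variables $\gamma_k\in[0,1]$, one per facility and *shared by all items*. For active $k$, let
$$p_k=\min\{1,HI_k\},\qquad \chi_k=\mathbf 1\{\gamma_k\le p_k\}.$$
The item's *homes* form the set $O=\{k\text{ active}:\chi_k=1\}$. Put $p_0=\chi_0=1$. For $v\in V_i$ and $l\in O\cup\{0\}$, define
$$\sigma_v=\sum_{l\in O\cup\{0\}}\frac{u_{vl}}{p_l},\qquad x_{vl}=\frac{u_{vl}}{p_l\sigma_v},\qquad D_l=\sum_v\lambda_vx_{vl}.$$
For a set $F$ of active facilities, let
$$A(F)=\Big\{v\in V_i:\sum_{k\in F}u_{vk}/p_k\ge\tfrac14\Big\},\qquad a_k(s,F)=\min\{\ell_sd_k(A(F)),\ \alpha I_k\}.$$
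Neither of these depends on the draw.

**Lemma 2** *With probability at least $3/4$, the following hold for all items, types $v\in V_i$, levels $1\le s\le S$ and sets $F$:*
$$\tfrac12\le\sigma_v\le\tfrac32,\tag{5}$$
$$\sum_{k\text{ active}}a_k(s,F)\le2\sum_{k\in O}\frac{a_k(s,F)}{p_k}+\alpha|F|.\tag{6}$$

### 4.3 The Control Networks

The homes can cover the demand, but sampling may destroy the flexibility that other facilities provided. We restore it by sending *transient units* to every active facility $k$, at nominal rate $\varepsilon d_k$. A transient unit serves a request that would otherwise have gone to a home or to the backup.

For each item and each level $s=1,\dots,S$, build a graph $G_s$. Its nodes are $0$, the homes, and a new node $\hat k$ for each active $k$. Table 2 lists the *control edges*, where $l\ne l'$ range over $O\cup\{0\}$.

| Edge | Rate | Meaning of flow from first node to second |
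|---|---|---|
| Routing $(l,l')$ | $w_{ll'}=\sum_v\lambda_vx_{vl}x_{vl'}$ | Requests move from $l$ to $l'$ |
| Relief $(l,\hat k)$ | $\omega_{kl}=\varepsilon\sum_v\lambda_vu_{vk}x_{vl}$ | More transient units at $k$ replace $l$ |
| Supply $(\hat k,0)$, only if $L_k\le\ell_s$ | $\varepsilon d_k$ | More transient units arrive at $k$ |

Table 2: Control edges of $G_s$. Edges of rate zero are omitted.

The capacity of a control edge is $\ell_s$ times its rate. Each home $l$ also has a *storage edge* to $0$, of capacity $B_l=\alpha(1+I_l)$. Note that $\sum_l\omega_{kl}=\varepsilon d_k$ and $\sum_k\omega_{kl}\le\varepsilon D_l$.

Each $G_s$ is connected. Let $\mathcal U_s$ and $\Phi_s$ be its oblivious routing, and write $\mathrm{cap}_s$ for its capacities. Let $\Phi_0$ be the map that puts $\xi_l$ on the storage edge of $l$.

We call the draw *certified* if (5) holds and, for every item, every $s\ge1$ and every $U\in\mathcal U_s$, the set $F=U\cap O$ satisfies both (6) and
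$$\Gamma(\tau_s,A(F))\ge\tfrac14\big\lfloor\sqrt{\tau_s\lambda(A(F))}\big\rfloor.\tag{7}$$
These conditions can be checked in polynomial time.

### 4.4 The Control

The policy ships from the backup until the longest lead time has passed. It then runs in cycles. Each cycle has a *working phase* $[0,T]$ followed by a *clearance phase* of length $\zeta T$. The *level-$s$ windows* are the consecutive intervals of length $\ell_s$ that partition the working phase.

At time $t$, the control edges carry flow rates $f(t)$, with $f_{ab}=-f_{ba}$ on each edge. These determine
$$x_{vl}(t)=x_{vl}\Big(1-\sum_{l'\ne l}x_{vl'}\frac{f_{ll'}(t)}{w_{ll'}}\Big),\qquad \varphi_{kl}(t)=\omega_{kl}+f_{l\hat k}(t),\qquad r_k(t)=\sum_l\varphi_{kl}(t),$$
where $f_{l\hat k}$ refers to the relief edge and $0/0=0$. The *surprise* at home $l$ during an interval $W$ is
$$\xi_l^W=(\text{units shipped from home stock at }l\text{ during }W)-\int_W\Big[\sum_v\lambda_vx_{vl}(t)-\sum_k\varphi_{kl}(t)\Big]dt.$$
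At the nodes $\hat k$ we set $\xi^W=0$.

Let $W_s(t)$ be the level-$s$ window two places before the one containing $t$. On the control edges, set
$$f(t)=\sum_{s=1}^S\frac1{\ell_s}(\Phi_s-\Phi_{s-1})\,\xi^{W_s(t)},\tag{8}$$
omitting levels for which that window does not exist. Thus a surprise is first absorbed where it occurs. As it ages, it is rerouted through graphs with more capacity.

Finally, give each facility $k$ an independent unit-rate Poisson point process $\Pi_k$ on time $\times\,[0,\infty)$. It too is *shared by all items*.

---

**Cut-Based Joint Control (CJC)**

Input: a clean plan and a certified draw.

During each working phase, for each item, do:

1. **Replenish homes.** Home $l$ receives $\lceil10B_l\rceil$ units at time 0. By time $t$ it receives a further $\lfloor R_lt\rfloor$ units, where $R_l=D_l-\sum_k\omega_{kl}$.
2. **Deliver transient units.** Active facility $k$ receives one transient unit at time $t$ for each point $(t,z)\in\Pi_k$ with $z\le r_k(t)$. The unit keeps the tags $g_l=\varepsilon d_k\varphi_{kl}(t)/(\omega_{kl}r_k(t))$.
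3. **Serve requests.** A type-$v$ request gets label $l$ with total probability $x_{vl}(t)$. For each transient unit on hand, say at $k$, the request takes that unit and gets label $l$ with probability $u_{vk}x_{vl}g_l/(Ho_k)$. With the remaining probability of label $l$, it ships from home stock at $l$, or from the backup if $l=0$.
4. **Abort** as soon as one of the following occurs:
   - (a) The item has been requested $\alpha$ times in one level-0 window.
   - (b) Some type has $\sum_kN_ku_{vk}/o_k>H/6$, where $N_k$ counts the transient units on hand at $k$.
   - (c) A level-$s$ window $W$ ends, with $s\ge1$, and $|\xi^W(U)|>\mu\,\mathrm{cap}_s(U)$ for some $U\in\mathcal U_s$.

   After an abort, order nothing more of the item for this cycle, and use the backup until the phase ends.

In Step 3, choose the shipping facilities of an order's non-aborted items jointly, by correlated rounding. Then draw each item's unit and label conditionally on its facility.

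During a clearance phase, serve each request from any stock of the item, or from the backup if there is none. Set leftover units aside for later clearance phases.

---

**Theorem 1** *In the model of Section 2, take any plan satisfying (1) and (2). Clean it, draw $\gamma$ repeatedly until the draw is certified, and run CJC. The expected long-run mean stock at every pair $(k,i)$ is at most $C\mathcal L^8I_{ki}$. The expected shipping cost per unit time is at most $C\mathcal L^3$ times the sum of $c_{\min}$ and the plan's shipping cost.*

**Theorem 2** *In the model of Section 2, a randomized algorithm with expected running time polynomial in the input length outputs a number $\hat J$ and a policy $\pi$ such that*
$$\hat J\le2J^*\qquad\text{and}\qquad \mathrm{cost}(\pi)\le C\log^8(n\kappa)\,\hat J.$$

## 5 The Proofs

In Sections 5.1–5.3 we fix a certified draw, one item and one cycle.

### 5.1 The Control Is Feasible

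Consider any time before an abort. Every completed level-$s$ window $W$ has passed test (c). Oblivious routing therefore gives
$$|(\Phi_s\xi^W)_e|\le\mu\rho\,\mathrm{cap}_s(e)\qquad(s\ge1).\tag{9}$$
Apply (9) to $W$ and to its two halves, recalling that $\Phi_0$ uses no control edge. Each term of (8) is then at most $2\mu\rho$ times the rate of the edge in absolute value. So $|f_e(t)|$ is at most half that rate.

*Probabilities.* It follows that $x_{vl}(t)$, $\varphi_{kl}(t)$ and $r_k(t)$ lie between $1/2$ and $3/2$ times their nominal values, and that $g_l\le3$. Antisymmetry gives $\sum_lx_{vl}(t)=1$. By test (b), transient units take at most $x_{vl}/2$ of the probability of label $l$. Hence Step 3 defines a probability distribution.

*Lead times.* Flow is conserved at $\hat k$, so $r_k(t)-\varepsilon d_k$ equals the flow rate on the supply edge. That rate involves only levels with $\ell_s\ge L_k$, and $W_s(t)$ ends by time $t-\ell_s$. Thus $r_k(t)$ is known at time $t-L_k$, when the order must be placed. The deliveries of Step 1 are deterministic.

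*Home stock.* The integrand in the definition of $\xi_l$ equals $R_l$ minus the net outflow of $f(t)$ at $l$. It lies in $[0,3/2]$. By test (a), $|\xi_l^W|\le\alpha$ for every interval $W$ inside a level-0 window.

Define $\Xi_0(t)=\xi^{[0,t]}$, $\Xi_{S+1}(t)=0$, and
$$\Xi_s(t)=\int_0^t\ell_s^{-1}\xi^{W_s(t')}\,dt'\qquad(1\le s\le S).$$
Consider the flow
$$E(t)=\Phi_0\Xi_0+\sum_{s=1}^S(\Phi_s-\Phi_{s-1})\Xi_s=\sum_{s=0}^S\Phi_s(\Xi_s-\Xi_{s+1}).$$
It has net outflow $\xi_l^{[0,t]}$ at $l$, and it equals $\int_0^tf$ on control edges. Cumulative shipments from home $l$ therefore equal $R_lt+E_l(t)$, where $E_l(t)$ is the flow on its storage edge.

The surprise of a level-$s$ window is fully included in both $\Xi_s$ and $\Xi_{s+1}$ within time $5\ell_s$ of the window's end. So $\Xi_s-\Xi_{s+1}$ combines at most five level-$s$ surprises, with coefficients in $[0,1]$. For $s=0$ there is also the current partial window. By (9),
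$$|E_l(t)|\le6\alpha+5S\mu\rho B_l\le8B_l.$$
Until an abort, the cycle's home stock at $l$ thus stays between $1$ and $20B_l$.

### 5.2 What the Cut Inequalities Give

Put $\theta_k=d_k/(Ho_k)$. By Step 3, a transient unit that arrived at $k$ at time $t$ is shipped with label $l$ at rate
$$\sum_v\lambda_v\frac{u_{vk}x_{vl}g_l}{Ho_k}=\theta_k\frac{\varphi_{kl}(t)}{r_k(t)}.\tag{10}$$
Its lifetime is therefore exponential with rate $\theta_k$, and relief lags behind the plan by about $1/\theta_k$. The next lemma shows that each tested cut can absorb both the demand noise and this lag. Write $D(F)$, $\omega_k(F)$ and $x_v(F)$ for sums over $l\in F$.

**Lemma 3** *Let $U\in\mathcal U_s$, $F=U\cap O\ne\emptyset$ and $\beta=\mathrm{cap}_s(U)$. Then $\beta\ge\alpha$, and*
$$\ell_sD(F)\le\frac{150^2\beta^2}{\alpha\varepsilon},\qquad \sum_k\omega_k(F)\min\{\ell_s,1/\theta_k\}\le27\varepsilon\beta.$$

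**Proof.** Write $\ell=\ell_s$, $\tau=\tau_s$, $A=A(F)$ and $a_k=a_k(s,F)$. The storage edges give $\alpha|F|\le\sum_{l\in F}B_l\le\beta$. Define
$$m=\sum_v\lambda_v|\mathbf 1_A(v)-x_v(F)|,\qquad m_k=\sum_v\lambda_vu_{vk}|\mathbf 1_A(v)-x_v(F)|,$$
so that $\sum_km_k\le m$.

By (5), $x_v(F)\ge1/6$ on $A$ and $x_v(F)\le1/2$ on $\bar A$. Hence $m\le6\sum_v\lambda_vx_v(F)(1-x_v(F))$. This sum is the total rate of the routing edges that leave $U$, so $\ell m\le6\beta$. Using (5) again,
$$\sum_{l\in(O\cup\{0\})\setminus F}\frac{\ell\,d_l(A)}{p_l}\le\tfrac32\ell m\le9\beta.\tag{11}$$
For $l\in F$ we have $a_l/p_l\le\alpha I_l/p_l\le B_l$. Thus $\sum_{k\in O}a_k/p_k\le10\beta$, and (6) gives
$$\sum_{k\text{ active}}a_k\le21\beta.\tag{12}$$

Next consider the edges at $\hat k$. Let $e_k=d_k(A)$ if $L_k<\tau$, and $e_k=\min\{d_k(A),d_k(\bar A)\}$ otherwise.

- If $\hat k\notin U$, the relief edges in the cut have total rate at least $\varepsilon(d_k(A)-m_k)$.
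- If $\hat k\in U$, they have total rate at least $\varepsilon(d_k(\bar A)-m_k)$. If also $L_k<\tau\le\ell$, the cut contains the supply edge, whose rate is $\varepsilon d_k$.

In every case the cut edges at $\hat k$ have total rate at least $\varepsilon(e_k-m_k)$. Therefore $\varepsilon\ell\sum_ke_k\le\beta+\varepsilon\ell m\le7\beta$.

Now use $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$ and $\alpha\tau=\varepsilon\ell$. With (11) and (12), they give
$$\alpha\Gamma(\tau,A)\le\varepsilon\ell d_0(A)+\varepsilon\ell\sum_ke_k+\sum_ka_k\le37\beta.$$
By (7), $\alpha\sqrt{\tau\lambda(A)}\le\alpha+148\beta\le149\beta$. That is, $\ell\lambda(A)\le149^2\beta^2/(\alpha\varepsilon)$. The first claim follows because $D(F)\le\lambda(A)+m$ and $\ell m\le6\beta^2/\alpha$.

For the second claim, note that $\omega_k(F)\le\varepsilon(d_k(A)+m_k)$ and $d_k(A)/\theta_k\le Ho_k\le\alpha I_k$. The sum is therefore at most $\varepsilon\sum_k(a_k+\ell m_k)\le27\varepsilon\beta$. ∎

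### 5.3 Aborts Are Rare

For the analysis only, extend the process past an abort. Generate labels, transient arrivals and transient shipments by fictitious clocks with rates $\sum_v\lambda_vx_{vl}(t)$, $r_k(t)$ and (10). In (8), replace by zero the surprise of every window that ends at or after the abort. All rates then keep the bounds of Section 5.1. Let the shipment clocks also run past time $T$.

We reveal each point of $\Pi_k$ only at its own time. This is legitimate because an earlier look at the point serves only to place the replenishment order.

**Lemma 4** *Let $a$ be a bounded measurable function. In the extended process, give the score $a(k,t,z,l)$ to a transient unit that arrives at $k$ at time $t$, lives for time $z$ and gets label $l$. Let $\Psi$ be the total score. Then*
$$\mathbf E\exp\Big\{\Psi-\sum_{k,l}\int_0^T\varphi_{kl}(t)\int_0^\infty\theta_ke^{-\theta_kz}\big(e^{a(k,t,z,l)}-1\big)\,dz\,dt\Big\}\le1.$$

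The proof is in the appendix. Call a cycle *good* if it has no abort and the requests in its clearance phase outnumber the units that its working phase left over. Otherwise call it *bad*.

**Lemma 5** *A cycle is bad with probability at most $T^{-8}$.*

**Proof.** *Test (a).* The number of requests in a level-0 window is Poisson with mean at most 1. It reaches $\alpha$ with probability at most $e^{-H}$.

*Test (b).* Fix a type and a level-0 window. Give the score $u_{vk}/o_k\le1$ to each unit at $k$ that is on hand at some time in the window. By (4), the subtracted term in Lemma 4 is at most
$$\sum_k\frac{2u_{vk}}{o_k}\cdot2\varepsilon d_k\Big(1+\frac1{\theta_k}\Big)\le8\varepsilon H.$$
So the test fails in this window with probability at most $e^{8\varepsilon H-H/6}\le e^{-H/12}$.

*Test (c).* Fix a level-$s$ window $W$ and $U\in\mathcal U_s$. If $F=U\cap O$ is empty, then $\xi^W(U)=0$. Otherwise let $\beta=\mathrm{cap}_s(U)$.

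Let $Y_1$ count the requests in $W$ with a label in $F$. Let $Y_2$ count the transient shipments in $W$ with a label in $F$. Put $\phi_k(t)=\sum_{l\in F}\varphi_{kl}(t)$, and define
$$\tilde\phi_k(t)=\int_0^t\theta_ke^{-\theta_k(t-t')}\phi_k(t')\,dt',$$
$$\bar Y_1=\int_W\sum_v\sum_{l\in F}\lambda_vx_{vl}(t)\,dt,\qquad \bar Y_2=\sum_k\int_W\tilde\phi_k(t)\,dt.$$
Then
$$\xi^W(U)=(Y_1-\bar Y_1)-(Y_2-\bar Y_2)+\sum_k\int_W(\phi_k-\tilde\phi_k)\,dt.\tag{13}$$

For $j=1,2$ and real $z$, we have $\mathbf E\exp\{zY_j-(e^z-1)\bar Y_j\}\le1$. For $j=1$ this is the exponential martingale of a counting process. For $j=2$ it is Lemma 4. Also $\bar Y_j\le Y^*:=2\ell_sD(F)$ surely. Take $z=\pm\min\{1,\sqrt{H/Y^*}\}$ and use $e^z-1-z\le z^2$. Except with probability $4e^{-H}$, both $|Y_j-\bar Y_j|$ are at most $2\sqrt{HY^*}+2H$. By Lemma 3, their sum is then at most
$$900\,\beta\sqrt{H/(\alpha\varepsilon)}=\mu\beta/2.$$

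Both $\phi_k$ and $\tilde\phi_k$ lie in $[0,2\omega_k(F)]$, and $\tilde\phi_k'=\theta_k(\phi_k-\tilde\phi_k)$. The last sum in (13) is therefore bounded in absolute value by
$$2\sum_k\omega_k(F)\min\{\ell_s,1/\theta_k\}\le54\varepsilon\beta\le\mu\beta/2.$$
So the test fails with probability at most $4e^{-H}$.

*Clearance.* Without an abort, fewer than $50n\alpha\sqrt T$ units remain. Indeed, home stock is at most $20B_l$, and test (b) gives $N_k\le H/6$. By (3) and (4), the number of requests during clearance is Poisson with mean at least $\zeta^2T\ge200n\alpha\sqrt T$. It falls below half its mean with probability at most $e^{-H}$.

There are fewer than $2T$ windows, and (3) gives $n\le T$ and $|\mathcal U_s|\le T$. The total failure probability is at most $10T^2e^{-20S}\le T^{-8}$. ∎

### 5.4 Costs

**Stock.** Let $Y$ be the number of units of the item delivered in a cycle. It is at most $2T$ plus a Poisson variable of mean at most $T$. By Cauchy–Schwarz and Lemma 5,
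$$\mathbf E[(Y+1)^2\mathbf 1_{\rm bad}]\le100\,T^{-2}\le\zeta/2.$$

Given the draw, the variables $\Delta=-1+(Y+1)\mathbf 1_{\rm bad}$ are independent and identically distributed across cycles. The set-aside stock is dominated by the recursion $Q\mapsto(Q+\Delta)^+$ started from zero. By Kingman (1962), its mean is at most $\mathrm{Var}(\Delta)/(2|\mathbf E\Delta|)\le\zeta$.

In the extended process, $\mathbf EN_k(t)\le2\varepsilon d_k/\theta_k=2\varepsilon Ho_k$ at all times. Stock does not increase during clearance. Add the home stock, the transient stock, the deliveries of a bad cycle and the set-aside stock. By (4), the mean stock at an active pair is always at most
$$20\alpha\chi_{ki}(1+I_{ki})+CI_{ki}.\tag{14}$$
Other pairs hold nothing.

**Shipping.** Clearance phases cost at most $\zeta nc_{\max}$ per unit time, and aborted items cost at most $T^{-8}nc_{\max}$. Each amount is at most $c_{\min}$.

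Otherwise, item $i$ of a type-$v$ order ships from $k$ with conditional probability
$$P_{ik}\le3u_{vik}\Big(\frac{\chi_{ki}}{p_{ki}}+\frac{N_{ki}(t)}{Ho_{ki}}\Big).\tag{15}$$
The second term in parentheses is absent for $k=0$, and otherwise has mean at most $2\varepsilon$. This bounds the variable costs.

For the fixed costs we need the maximum of (15) over items. This is where the shared process $\Pi_k$ matters. We claim that
$$\mathbf E\max_i\frac{N_{ki}(t)}{Ho_{ki}}\le C\mathcal L^2,\tag{16}$$
where the maximum is over non-aborted items active at $k$.

Units older than $H/\theta_{ki}$ contribute at most $2\varepsilon ne^{-H}\le1$ to this expectation. Every younger unit comes from a point of $\Pi_k$ in the rectangle $[t-a,t]\times[0,b]$. Here $a$ and $b$ are the least powers of two with $a\ge H^2o_{ki}/d_{ki}$ and $b\ge2\varepsilon d_{ki}$.

Since $ab\le8\varepsilon H^2o_{ki}$, the younger units contribute at most $8\varepsilon H$ times the number of points in this rectangle divided by its area. That ratio has mean 1. By (4), only $O(\mathcal L^2)$ rectangles occur, however many items there are. Summing over them proves (16).

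Let $Z_k=\max_i\chi_{ki}/p_{ki}$, reading $\chi_{ki}/p_{ki}$ as zero for inactive pairs with $k\ge1$. Combine (15) and (16) with correlated rounding and the fact that Poisson arrivals see time averages. The shipping cost per unit time is at most
$$2c_{\min}+C\sum_{v,k}\lambda_v\Big[\mathcal L(Z_k+\mathcal L^2)\,b_{vk}y_{vk}+\sum_{i\in v}\Big(1+\frac{\chi_{ki}}{p_{ki}}\Big)c_{vik}u_{vik}\Big].\tag{17}$$

**Proof of Theorem 1.** First take expectations of (14) and (17) over an unconditioned draw. For active pairs, $\mathbf E\chi_{ki}=p_{ki}$ and $p_{ki}(1+I_{ki})\le(H+1)I_{ki}$. So (14) has mean at most $C\mathcal L^8I_{ki}$.

Because $\gamma_k$ is shared and $p_{ki}\ge\zeta$, we have $Z_k\le1/\max\{\gamma_k,\zeta\}$ for $k\ge1$. Hence $\mathbf EZ_k\le1+\ln(1/\zeta)$. So (17) has mean at most $C\mathcal L^3$ times the sum of $c_{\min}$ and the plan's shipping cost.

The plan satisfies (2), so (7) always holds. By Lemma 2, a draw is certified with probability at least $3/4$. Conditioning on this event multiplies the bounds by at most $4/3$. ∎

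**Proof of Theorem 2.** Try the budgets $\hat J=c_{\min},2c_{\min},4c_{\min},\dots$ in turn. For each, consider the polytope defined by:

- constraints (1) and the bounds $I_{ki}\le\sqrt T$;
- constraints (2) for $\tau\in\{\tau_1,\dots,\tau_S\}$;
- the requirement that the objective be at most $\hat J$.

Its inequalities have polynomial encoding length. It is nonempty once $\hat J\ge J_{LP}$.

Run the ellipsoid method for feasibility (Grötschel et al. 1988). At a query point, first check all constraints other than (2). If they hold, clean the plan. Then draw $\gamma$ repeatedly until three conditions hold:

- inequality (5);
- inequality (6) for every item, level $s$ and set $U\cap O$ with $U\in\mathcal U_s$;
- the total cost bound given by (14) and (17) is at most $C\mathcal L^8\hat J$.

The expectations computed in the preceding proof did not use (2). So, by Lemma 2 and Markov's inequality, each draw succeeds with probability at least $1/2$ for a suitable $C$.

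Now check (7) for the same sets. If every check passes, the draw is certified, and we output CJC and $\hat J$. If one fails, it also fails for the plan before cleaning. The minimizing set in the definition of $\Gamma$ then gives a violated constraint (2), which we return to the ellipsoid method.

The method makes polynomially many queries. If the polytope is nonempty, they cannot all be answered by violated constraints. So the search stops at some $\hat J\le2J_{LP}\le2J^*$. Since $J_{LP}\le nc_{\max}$, it tries $O(\mathcal L)$ budgets. ∎

## 6 Limits on Competitive Ratio

**A logarithmic factor is unavoidable.** Jasin and Sinha reduce Set Cover to the splitting of one large order. With holding costs, the same obstacle appears for a single item.

Take a set system that covers $m$ elements. Create a facility for each set, with $h=1$ and $L=0$. Create a region of rate $1/m$ for each element. Shipping is free from a set to its own elements. Every other shipment, including the backup, costs $m$.

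At any time, the expected cost rate is at least the number of stocked facilities plus the number of elements they miss. This is at least the size of a minimum cover. Keeping one unit at each facility of such a cover attains the bound. So $J^*$ equals the minimum cover size, while $\kappa\le n$. By Raz and Safra (1997), approximating $J^*$ within $c\log n$ is NP-hard for some $c>0$.

**Fixed routing probabilities do not suffice.** The controls of Jasin and Sinha and of Ma draw a facility with fixed probabilities when an order arrives, and use the backup if that facility is empty. No replenishment rule gives such controls a guarantee like Theorem 2.

Take one item, an integer $M\ge2$, and two facilities with $h=1$, $L_1=M^2$ and $L_2=0$. There are two regions of rate $1/2$. Region A ships free from facility 1, and region B ships free from both. Every other shipment costs $M^2$, so $\kappa=M^2$.

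Keep one unit at facility 2, and send facility 1 a Poisson stream of rate $3/4$. Serve A from facility 1 whenever possible. Serve B from it only when its stock exceeds $m$. This stock is a birth–death chain with mean at most $m+3$, and it is zero with probability at most $(2/3)^m$. Taking $m=\Theta(\log M)$ gives $J^*=O(\log\kappa)$.

Now fix the routing probabilities. If region A draws facility 1 with probability below $1/2$, the cost is at least $M^2/4$. Otherwise, the requests that draw facility 1 form a Poisson process of rate at least $1/4$. Apply the proof of (2) to this process with $\tau=M^2$. The mean stock at facility 1, plus $M^2$ times its stock-out rate, is at least $M/8$. In both cases the cost is $\Omega(\sqrt\kappa)$.

## 7 Conclusion

In the model of Section 2, cut inequalities determine the optimal cost of joint stocking, replenishment and fulfillment up to a factor polylogarithmic in $n\kappa$. They can be rounded into a policy that controls each item separately and links items only through shared randomness.

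Several questions remain. The exponent 8 is far from the hardness bound of 1, and we do not know whether the dependence on $\kappa$ can be removed. Our analysis also does not cover replenishment setup costs, storage capacities or nonstationary demand.

## APPENDIX A: Proofs

**Proof of Lemma 1.** Fix a policy of finite cost and a horizon $t_0$. Let $X_{ki}(t)$ be the stock on hand. Define $u_{vik}$ and $y_{vk}$ as the expected numbers of the corresponding shipments in $[0,t_0]$, divided by $\lambda_vt_0$. Let $I_{ki}$ be the time average of $\mathbf EX_{ki}(t)$.

The expected number of type-$v$ orders that find $X_{ki}\ge1$ is at most $\lambda_vt_0I_{ki}$. This gives $u_{vik}\le I_{ki}$, and the rest of (1) is immediate.

For (2), consider an interval $(t,t+\tau]$. Let $G$ be the stock of $i$ in $F$ at time $t$, plus the deliveries to $F$ during the interval. The lead times in $F$ are at least $\tau$, so $G$ is determined by time $t$. It is therefore independent of the number $N$ of orders from $A$ in the interval.

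Let $N_{\rm out}$ count the orders from $A$ whose item $i$ ships from outside $F$. Let $N_{\rm in}$ count the orders from $\bar A$ whose item $i$ ships from $F$. The stock in $F$ at time $t+\tau$ is $G-N+N_{\rm out}-N_{\rm in}$. Hence
$$|N-G|\le\sum_{k\in F}X_{ki}(t+\tau)+N_{\rm out}+N_{\rm in}.\tag{18}$$

Put $\nu=\tau\lambda(A)$. If $\nu<1$, then (2) is trivial. Otherwise let $N'$ be an independent copy of $N$, and let $Z=N-N'$. Then $\mathbf EZ^2=2\nu$ and $\mathbf EZ^4=2\nu+12\nu^2\le16\nu^2$. By the triangle inequality and Hölder's inequality,
$$\mathbf E|N-G|\ge\tfrac12\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{2(\mathbf EZ^4)^{1/2}}\ge\frac{\sqrt\nu}4.$$
Take expectations in (18) and integrate over $t\in[0,t_0-\tau]$. The left side of (2) is then at least $(1-\tau/t_0)\sqrt\nu/4$.

Holding costs are positive, so the averages stay bounded as $t_0\to\infty$. Any limit point satisfies (1) and (2), and costs no more than the policy. Thus $J_{LP}\le J^*$.

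Finally, choose one item $i(v)$ from each type. By (1) and $\sum_v\lambda_v=1$, the objective is at least
$$\sum_v\lambda_v\sum_ku_{v,i(v),k}\big(b_{vk}+c_{v,i(v),k}+h_{k,i(v)}\big)\ge c_{\min}.\qquad∎$$

**Proof of Lemma 2.** For a fixed item, the variables $\chi_k$ are independent. The sum $\sigma_v$ has mean 1. Each of its random terms is at most $u_{vk}/(HI_k)\le1/H$. By the Chernoff bound, (5) fails with probability at most $2e^{-H/12}$.

Inequality (6) is trivial if $F=\emptyset$ or $\sum_ka_k\le\alpha|F|$. Otherwise, $\sum_{k\in O}a_k/p_k$ has mean $\sum_ka_k>\alpha|F|$, and its random terms are at most $\alpha/H$. It falls below half its mean with probability at most $e^{-H|F|/8}$.

There are at most $n^j$ sets of size $j$. Since $2^S\ge n$, the total failure probability is at most
$$2n^2e^{-H/12}+nS\sum_{j\ge1}n^je^{-Hj/8}\le\tfrac14.\qquad∎$$

**Proof of Lemma 4.** Attach a factor to each unit that has arrived. After shipment, the factor is the exponential of the unit's score. Before shipment, it is the expectation of that exponential given the unit's age and tags, computed from the constant rates (10). Each factor is a martingale from the unit's arrival onward.

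Multiply these factors together. Then multiply by the exponential of minus the subtracted term in the lemma, with its outer integral stopped at the current time.

An arrival at $k$ at time $t$ has rate $r_k(t)$. It multiplies the product by
$$1+\sum_l\frac{\varphi_{kl}(t)}{r_k(t)}\int_0^\infty\theta_ke^{-\theta_kz}\big(e^{a(k,t,z,l)}-1\big)\,dz.$$
So the subtracted term exactly compensates the arrivals.

For one item, no two transient arrivals or shipments occur together, almost surely. The product is therefore a nonnegative local martingale that starts at 1. Every unit is eventually shipped in the extended process, and Fatou's lemma gives the claim. ∎
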